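# Iterated Efficiency Scores: One Input Versus Several

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – The efficiency score $P(Y\le y\mid X\le x)$ is meant to be uniformly distributed over firms and unrelated to their inputs. In general it is neither. We ask whether both defects disappear when the score is treated as an output and scored again, repeatedly. With one input, one output and finite mutual information they do, in the sense of convergence in distribution. With one input, any number of outputs and merely a joint density, they do on average over the iterations. With one input and one output, the successive scores can have any prescribed continuous distributions, and the least mutual information that produces them is the sum of their Kullback-Leibler divergences from the uniform law. By contrast, whenever two or more inputs have a positive Lipschitz density on a cube, there are technologies arbitrarily close to independence whose scores approach a cycle of period ten. We also give a finite-sample bound for one input and one output.

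*Key words:* Efficiency Measurement; Sequential Ranks; Mutual Information; Copulas.

## 1 Introduction

Since FARRELL [1957], the performance of a firm turning inputs $x\in\mathbb R_+^p$ into outputs $y\in\mathbb R_+^q$ has usually been measured by its distance to a frontier. Envelopment estimators of that frontier rest on a few extreme observations. This weakness led to partial frontiers, built from the distribution of the outputs $Y$ given $X\le x$ (CAZALS, FLORENS and SIMAR [2002]; ARAGON, DAOUIA and THOMAS-AGNAN [2005]; DAOUIA and SIMAR [2007]). ARAGON, DAOUIA and THOMAS-AGNAN [2006] dispense with the frontier and grade the firm directly by

$$\alpha(x,y)=P(Y\le y\mid X\le x).$$

One of the criteria of KOKIC, CHAMBERS, BRECKLING and BEARE [1997] is that the distribution of a performance measure should be the same at all input levels. To meet it, ARAGON *et al.* [2006] state that $\alpha(X,Y)$ is uniform on $[0,1]$. This statement is incorrect. With one output, and under the monotonicity in $x$ that they recommend, it holds only if output is independent of the inputs. In their simulated model the mean score is $4/5$.

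The measure suggests its own remedy. A score is a number attached to each firm, so it can take the place of the output and be scored in turn. In the simulated model just mentioned, the second score is exactly uniform and independent of the input. Does repetition always achieve this in the limit? We show that the answer depends on the number of inputs. For one input and one output we also determine which sequences of continuous score distributions can occur.

The closest earlier work concerns a single scoring step with $p=q=1$. In the language of random permutations, the conditional laws of the score are the rescaled insertion measures of KENYON, KRÁL', RADIN and WINKLER [2020, Section 5]. These authors reconstruct a copula from its insertion measures and show that the correspondence preserves entropy (Lemma 12 of the arXiv version). Our Lemmas A.2 and A.4 develop these two facts. Scores that are independent of a single input are tied to the truncation-invariant copulas of DURANTE and JAWORSKI [2012] and DI LASCIO, DURANTE and JAWORSKI [2016].

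Three other ideas are borrowed. Repeating a probability integral transform goes back to the prepivoting of BERAN [1987]. The linear counterpart of our single-input iteration is the identity minus Hardy's averaging operator, which BROWN, HALMOS and SHIELDS [1965] showed to be the adjoint of a shift. Finally, Theorem 3.2 is modeled on Szegő's theorem for Verblunsky coefficients (see SIMON [2011]), and it combines a step-by-step identity with semicontinuity as in KILLIP and SIMON [2003]. To our knowledge, the iteration of $\alpha$ has not been studied before.

Section 2 defines the iterated scores and Section 3 states the main results. Section 4 treats the sample version, Section 5 works out two examples, and Section 6 lists what remains open. All lemmas and proofs are collected in the Appendix.

## 2 The Iterated Performance Measure

Throughout, $X$ has a density and the components of $Y$ have continuous distribution functions (df's). Inequalities between vectors are componentwise. For a variable $Z$ distributed jointly with $X$, put $\alpha_Z(x,z)=P(Z\le z\mid X\le x)$ whenever $F_X(x)>0$. The iterated scores are

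$$S_1=\alpha_Y(X,Y),\qquad S_{k+1}=\alpha_{S_k}(X,S_k),\quad k\ge1. \tag{1}$$

The first score is the measure $\alpha(X,Y)$, and it is almost never uniform under the usual monotonicity.

**PROPOSITION 2.1.** *Let $q=1$ and let $\alpha(x,y)$ be nonincreasing in $x$ on $\{F_X>0\}$. Then $S_1\ge F_Y(Y)$ almost surely, and $S_1$ is uniform if and only if $X$ and $Y$ are independent.*

We measure the two defects of $S_k$ together by

$$\delta_k=\sup_{x,B}\big|P(X\le x,\ S_k\in B)-F_X(x)\,|B|\big|,$$

where $B$ ranges over Borel subsets of $[0,1]$ and $|B|$ is Lebesgue measure. Thus $\delta_k=0$ exactly when $S_k$ is uniform and independent of $X$. If $\delta_k\to0$, then $(X,S_k)$ converges in distribution to a pair with these two properties.

When $q=1$ and $Y$ has a continuous conditional df given $X$, the natural benchmark is the conditional rank $W=F_{Y\mid X}(Y\mid X)$ of ROSENBLATT [1952]. It has both properties, but it involves conditioning on $X=x$, which (1) avoids.

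We write $I(\cdot\,;\cdot)$ for mutual information. For a df $G$ on $[0,1]$, $D(G)$ is its Kullback-Leibler divergence from the uniform law: $D(G)=\int G'\log G'$ if $G$ is absolutely continuous, and $D(G)=\infty$ otherwise.

## 3 Asymptotic Behavior of the Scores

**One input:** Here repetition removes both defects. No monotonicity or smoothness is needed.

**THEOREM 3.1.** *Let $p=1$ and let $G_k$ be the df of $S_k$.*

*(a) If $(X,Y)$ has a density, then for any $q\ge1$,*

$$\frac1K\sum_{k=1}^K\delta_k\to0\quad\text{as }K\to\infty.$$

*(b) If $q=1$ and $I=I(X;Y)<\infty$, then $\sum_k\delta_k^3\le 3I/4$, so that $\delta_k\to0$. Moreover, for every $k\ge1$,*

$$I=D(G_1)+\dots+D(G_k)+I(X;S_k), \tag{2}$$

$$E(S_k-W)^2\le\frac12\Big(I-\sum_{j<k}D(G_j)\Big). \tag{3}$$

By (2), a scoring step removes exactly as much dependence on the input as it creates non-uniformity. A first score that really was uniform would depend on the input as strongly as the raw output does.

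**Attainable distributions:** Identity (2) gives $\sum_kD(G_k)\le I$. This turns out to be the only restriction on the score distributions.

**THEOREM 3.2.** *Let $p=q=1$, fix the marginal laws of $X$ and $Y$, and let $G_1,G_2,\dots$ be any continuous df's on $[0,1]$. There is a joint law with these marginals under which $S_k$ has df $G_k$ for every $k$. Over all such joint laws,*

$$\min I(X;Y)=\sum_{k\ge1}D(G_k)\in[0,\infty], \tag{4}$$

*and the minimum is attained. If the sum is finite, then $S_k\to W$ in mean square under every minimizing law.*

The sequences produced by technologies of finite information are therefore exactly those with $\sum_kD(G_k)<\infty$. In particular, $D(G_k)$ can be any summable nonnegative sequence. We may also take all the $G_k$ equal to one non-uniform df, which shows that Theorem 3.1(a) can fail without a joint density.

**Several inputs:** Both convergence statements break down as soon as $p\ge2$. Recall that the inputs are *affiliated* if their density satisfies $f_X(x\vee x')f_X(x\wedge x')\ge f_X(x)f_X(x')$. This includes independent inputs.

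**THEOREM 3.3.** *Let $p\ge2$, and let $X$ have a strictly positive Lipschitz density on $[0,1]^p$. For every $\eta\in(0,1/4)$ there is a bounded $C^1$ frontier $\varphi$ on $(0,1]^p$ such that the technology $Y=\varphi(X)-V$, with $V$ uniform on $(0,1)$ and independent of $X$, has the following properties.*

*(a) $I(X;Y)\le2\eta$, and yet $\liminf_k\delta_k>0$.*

*(b) There is a continuous complex function $\gamma$, not identically zero, such that on the event $\{\eta<W<1-\eta\}$,*

$$S_k-W-\operatorname{Re}\big(e^{ik\pi/5}\gamma(X)\big)\to0 .$$

*(c) If the inputs are affiliated, $\varphi$ can be chosen increasing in each input, and $\alpha(x,y)$ is then nonincreasing in $x$.*

The proof rests on the averaging operator $\mathcal Ph(x)=E[h(X)\mid X\le x]$. For firms away from the extreme ranks, one scoring step replaces a small location effect $h$ by exactly $h-\mathcal Ph$. With several inputs, $\mathrm{Id}-\mathcal P$ has a bounded eigenfunction with eigenvalue $e^{i\pi/5}$.

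## 4 Practical Aspects

**Computational algorithm:** Let $p=q=1$. Sort an independent sample of $n$ firms by increasing input, and let $Z_1^0,\dots,Z_n^0$ be their outputs in that order. For $k\ge1$ compute

$$R_i^k=\#\{j\le i:Z_j^{k-1}\le Z_i^{k-1}\},\qquad Z_i^k=(R_i^k-\xi_i^k)/i,$$

where the $\xi_i^k$ are independent uniform variables, independent of the data. The ratio $R_i^1/i$ is the usual empirical score. The randomization is that of smoothed conformal $p$-values (VOVK, GAMMERMAN and SHAFER [2005]). No bandwidth is involved.

**Finite-sample behavior:** Let $d_{m,k}$ be the Kolmogorov distance between the uniform df and the empirical df of $Z_1^k,\dots,Z_m^k$, the scores of the $m$ smallest firms.

**THEOREM 4.1.** *Let $p=q=1$ and $I=I(X;Y)\le\infty$.*

*(a) For all $1\le m\le n$ and $K\ge1$,*

$$\frac1K\sum_{k=1}^KE\,d_{m,k}^2\le\frac1m\Big(\log3+\frac{\min\{nI,\ \log m!\}}{K}\Big).$$

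*(b) Suppose $(X,Y)$ has a density, and let $S_{k,i}$ be the population score $S_k$ of the $i$-th sorted firm. For each fixed $k$, $n^{-1}\sum_i|Z_i^k-S_{k,i}|\to0$ almost surely.*

For $m=n$ and $K\ge nI$, the bound in (a) is at most $(1+\log3)/n$, the same order as for an independent uniform sample. This bound concerns only the distribution of the scores. Closeness to the population scores is asserted for fixed $k$ only.

## 5 Analytical Illustration

### 5.1 Cobb-Douglas Model

ARAGON *et al.* [2006] simulate $Y=X^{1/2}e^{-V}$, with $X$ uniform on $[0,1]$ and $V$ an independent exponential variable of mean $1/3$. Here $W=e^{-3V}$ and $Y^3=X^{3/2}W$, so

$$S_1=\int_0^1\min\{1,Wt^{-3/2}\}\,dt=3W^{2/3}-2W .$$

This score has mean $4/5$ and median about $0.89$. It is an increasing function of $W$ alone, hence $S_k=W$ for all $k\ge2$. The model attains the minimum in (4), with $I(X;Y)=D(G_1)=3/2-\log2$.

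### 5.2 Two Independent Inputs

Let $X$ be uniform on $[0,1]^2$ and put $r=x^1x^2$. Then $\mathcal Pr^\lambda=(1+\lambda)^{-2}r^\lambda$, and the equation $1-(1+\lambda)^{-2}=e^{i\pi/5}$ has the root $\lambda\approx0.029+0.748\,i$. The frontier constructed for Theorem 3.3 is

$$\varphi(x)=2+\varepsilon\big(Nr^{\operatorname{Re}\lambda}+\operatorname{Re}r^\lambda\big),$$

with $N$ large and then $\varepsilon$ small. By formula (A.5) below, even the overall proportion $P(S_k\le1/2)$ oscillates forever in this example.

## 6 Concluding Remarks

**Partial and total orders:** The failure in Theorem 3.3 comes from the partial order on inputs. Suppose we condition instead on $J(X)\le J(x)$, where $J$ is a one-to-one scalar index, obtained for instance by interleaving binary digits. After transforming $J(X)$ to a uniform variable, Theorem 3.1 applies for any $p$. The price is that a firm is no longer compared only with firms using less of every input.

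**Open issues:** Theorem 3.1 concerns distributions. Firm-by-firm convergence $S_k\to W$ is proved here only for laws attaining a finite minimum in (4). We do not know whether it holds for every single-input, single-output technology of finite information. Nor do we know whether the averaging over $k$ in Theorem 3.1(a) can be removed.

## APPENDIX: LEMMAS AND PROOFS

When $p=1$, replacing $X$ by the uniform variable $U=F_X(X)$ almost surely leaves all scores unchanged. When $q=1$, the same holds for replacing $Y$ by $S_0=F_Y(Y)$.

**PROOF OF PROPOSITION 2.1:** We may take $Y$ uniform. Letting $x$ increase to infinity gives $\alpha(x,y)\ge y$, so $S_1\ge Y$. If $S_1$ is uniform, it follows that $S_1=Y$ almost surely.

Suppose then that $\alpha(x_0,y_0)>y_0$ at some point. By continuity there is a largest $y_1\in[0,y_0)$ with $\alpha(x_0,y_1)=y_1$. For $x\le x_0$ and $y_1<y\le y_0$ we have $\alpha(x,y)\ge\alpha(x_0,y)>y$. Hence $P(X\le x_0,\ y_1<Y\le y_0)=0$, and $\alpha(x_0,y_0)=y_1<y_0$, a contradiction. So $\alpha(x,y)\equiv y$, which is independence. The converse is immediate. ∎

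**LEMMA A.1.** *If $p=1$ and $(X,Y)$ has a density, then so does $(U,S_1)$.*

PROOF: An absolutely continuous finite measure gives no mass to the set where its df vanishes. Indeed, this is a lower set, so its boundary is Lebesgue-null, and its interior is covered by countably many null orthants.

Write $y=(t,y')$, where $y'$ is absent if $q=1$. Let $f$ be the density of $(U,Y)$, and put

$$c(u,t,y')=\int_{v\le u,\ z\le y'}f(v,t,z)\,dv\,dz .$$

The preceding remark, applied for almost every $t$, shows that $c>0$ almost everywhere on $\{f>0\}$. The conditional law of $Y^1$ given $U=u$ and $Y'=y'$ is therefore absolutely continuous with respect to $c(u,t,y')\,dt$. The map

$$t\mapsto\alpha(u,(t,y'))=u^{-1}\int_{-\infty}^tc(u,t',y')\,dt'$$

sends the latter measure to a multiple of Lebesgue measure on an interval. Thus $S_1$ has a conditional density given $(U,Y')$. ∎

Put $\Phi(t)=t\log t-t+1\ge0$. For $g\ge0$ on $[0,1]^2$, put $H_u(g)=\int_0^u\!\int_0^1\Phi(g(v,z))\,dz\,dv$.

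**LEMMA A.2.** *Let $f$ be a probability density on $[0,1]^2$ with uniform first marginal, and let $0\le g\le f$. Define*

$$a(u,z)=\frac1u\int_0^uf(v,z)\,dv,\qquad b(u,z)=\frac1u\int_0^ug(v,z)\,dv,$$

*together with $A(u,z)=\int_0^za(u,t)\,dt$ and $m(v)=\int_0^1g(v,z)\,dz$. The image of $g\,du\,dz$ under $(u,z)\mapsto(u,A(u,z))$ has a density $g^+$. If $H_1(g)<\infty$, then for every $u\in(0,1]$,*

$$H_u(g^+)+u\int_0^1\Phi(b(u,z))\,dz\le H_u(g)+\int_0^u(1-m(v))\log\frac uv\,dv. \tag{A.1}$$

*For $g=f$, equality holds and the last integral is zero.*

PROOF: As in Lemma A.1, $b>0$ almost everywhere on $\{g>0\}$, and $a\ge b$. For fixed $u$, the df $A(u,\cdot)$ sends $a(u,z)\,dz$ to Lebesgue measure and is invertible outside a null set of that measure. Hence $g^+$ exists, and $g^+(u,A(u,z))=g(u,z)/a(u,z)$ for $g$-almost every $(u,z)$. Since $g^+$ and $g$ have the same first marginal,

$$H_u(g^+)=H_u(g)-\int_0^u\!\!\int_0^1g\log a\ \le\ H_u(g)-\int_0^u\!\!\int_0^1g\log b,$$

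with equality if $g=f$.

Let $M(v,z)=vb(v,z)$, so that $\partial_vM=g$. Then

$$\int_0^ug\log M\,dv=M(u,z)\log M(u,z)-M(u,z).$$

The negative part of the integrand contributes at most $\int_0^1|\log t|\,dt=1$ for each $z$. The positive part is integrable in $z$, because Jensen's inequality gives $u\int\Phi(b(u,z))\,dz\le H_u(g)$. We may therefore integrate in $z$. Using $\log b=\log M-\log v$ and $u\int b(u,z)\,dz=\int_0^um$, we get

$$\int_0^u\!\!\int_0^1g\log b=u\int_0^1\Phi(b(u,z))\,dz-u+\int_0^um(v)\log\frac uv\,dv .$$

Since $u=\int_0^u\log(u/v)\,dv$, this proves (A.1). ∎

**PROOF OF THEOREM 3.1:** Let $f_k$ be the density of $(U,S_k)$. It exists for $k\ge1$ in case (a), by Lemmas A.1 and A.2, and for $k\ge0$ in case (b). We have $f_{k+1}=f_k^+$. Let $a_k$ be the function $a$ attached to $f_k$, and put

$$\Delta_k(u)=\frac u2\int_0^1|a_k(u,z)-1|\,dz=\sup_B\big|P(U\le u,S_k\in B)-u|B|\big| .$$

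This function is $1$-Lipschitz, vanishes at $0$, and has maximum $\delta_k$. Integrating over the interval of length $\delta_k$ to the left of a maximizer gives

$$\delta_k^3\le3\int_0^1\Delta_k(u)^2\,du. \tag{A.2}$$

*Part (b).* Here $H_1(f_0)=I$. Summing the equality case of (A.1) over $k$ gives $\sum_ku\int\Phi(a_k(u,z))\,dz\le I$ for every $u$. By Pinsker's inequality, $\sum_k\Delta_k(u)^2\le uI/2$. Then (A.2) yields $\sum_k\delta_k^3\le3I/4$.

At $u=1$, (A.1) reads $H_1(f_{k+1})=H_1(f_k)-D(G_k)$, where $G_0$ is uniform. The chain rule gives $H_1(f_k)=I(X;S_k)+D(G_k)$. Together these prove (2), and they show that $H_1(f_k)=I-\sum_{j<k}D(G_j)$.

Let $F_k(u,\cdot)$ be the conditional df of $S_k$ given $U=u$. Given $U$, the score $S_k$ is a nondecreasing function of $Y$, so $F_k(U,S_k)\ge W$. Both variables are uniform, hence they are almost surely equal. By Pinsker's inequality again,

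$$(S_k-W)^2\le\sup_z|F_k(U,z)-z|^2\le\frac12\int_0^1\Phi(f_k(U,z))\,dz .$$

Taking expectations gives (3).

*Part (a).* We follow a subpopulation of finite entropy and treat the other firms as a small perturbation. Fix $L>0$, and let $g_1=\min(f_1,L)$ and $\varepsilon=1-\iint g_1$. Define $g_{k+1}=g_k^+$, using the map attached to $f_k$. Then $g_k\le f_k$, and all the $g_k$ have the same first marginal $m$.

Since $0\le1-m\le1$ and $\int(1-m)=\varepsilon$, the last integral in (A.1) is at most $\int_0^\varepsilon\log(1/v)\,dv=\varepsilon\log(e/\varepsilon)$. By induction every $H_1(g_k)$ is finite. With $b_k$ the function $b$ attached to $g_k$, summation gives

$$\sum_{k=1}^Ku\int_0^1\Phi(b_k(u,z))\,dz\le H_1(g_1)+K\varepsilon\log(e/\varepsilon).$$

We have $\Phi(t)\ge(\sqrt t-1)^2$ and $\int b_k\,dz\le1$, so the Cauchy-Schwarz inequality gives $(\int|b_k-1|\,dz)^2\le4\int\Phi(b_k)\,dz$. Also $u\int(a_k-b_k)\,dz\le\varepsilon$. Consequently

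$$\Delta_k(u)^2\le\varepsilon^2/2+2u\int_0^1\Phi(b_k(u,z))\,dz .$$

By (A.2),

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\delta_k^3\le\frac32\varepsilon^2+6\varepsilon\log(e/\varepsilon).$$

As $L\to\infty$, $\varepsilon\to0$, so the left side is zero. Jensen's inequality completes the proof. ∎

For a law $\nu$ of $(U,Z)$ on $[0,1]^2$, let $\alpha_\nu(u,z)=\nu(Z\le z\mid U\le u)$, and let $T\nu$ be the law of $(U,\alpha_\nu(U,Z))$. Let $H(\nu)$ be the Kullback-Leibler divergence of $\nu$ from Lebesgue measure. It is lower semicontinuous under weak convergence. We call $\nu$ a copula if both its marginals are uniform.

**LEMMA A.3.** *Let $\nu_n\to\nu$ weakly, where $\nu$ has a uniform first marginal and a continuous second marginal. For every $\varepsilon>0$, $\alpha_\nu$ is continuous on $[\varepsilon,1]\times[0,1]$ and $\alpha_{\nu_n}\to\alpha_\nu$ uniformly there. Moreover, $T\nu_n\to T\nu$ weakly.*

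PROOF: The df of $\nu$ is continuous, so the df's converge uniformly. This gives the first assertion. The second follows from the extended continuous mapping theorem, since $\nu(U=0)=0$. ∎

**LEMMA A.4.** *For every law $\pi$ on $[0,1]^2$ with uniform first marginal, there is a copula $\nu$ with $T\nu=\pi$ and $H(\nu)\le H(\pi)$.*

PROOF: Suppose first that $\pi$ has a density which is constant on the cells of a finite grid and bounded by $L$. Let $\Gamma(u,\cdot)$ be the conditional df of its second coordinate. Following KENYON *et al.* [2020], solve

$$u\,\partial_uA=\Gamma(u,A)-A,\qquad A(1,v)=v,\qquad 0<u\le1 .$$

The right side is Lipschitz in $A$ and vanishes at $A=0$ and $A=1$. Hence each $A(u,\cdot)$ is an increasing homeomorphism of $[0,1]$.

The equation says that $\partial_u(uA)=\Gamma(u,A)$. For $v<v'$, the quantity $u[A(u,v')-A(u,v)]$ is therefore nondecreasing in $u$, and so at most $v'-v$. It follows that $\Gamma(u,A(u,\cdot))$ is a df with density at most $L/u$.

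Let $\nu$ have a uniform first marginal and these conditional df's. Then $\nu([0,u]\times[0,v])=uA(u,v)$, so $\nu$ is a copula and $\alpha_\nu=A$. Given $U=u$, the variable $A(u,Z)$ has df $\Gamma(u,\cdot)$, that is, $T\nu=\pi$. Since $H(\nu)\le\int_0^1\log(L/u)\,du<\infty$, Lemma A.2 gives $H(\nu)=H(\pi)$.

For general $\pi$, let $\pi_n$ be obtained by spreading the mass of each cell of the regular $n\times n$ grid uniformly over that cell. Then $\pi_n$ has a uniform first marginal, $\pi_n\to\pi$ weakly, and $H(\pi_n)\le H(\pi)$ by Jensen's inequality. Let $\nu$ be a subsequential weak limit of the corresponding copulas. Lemma A.3 and lower semicontinuity show that $\nu$ has the required properties. ∎

**PROOF OF THEOREM 3.2:** It suffices to construct the copula of $(X,Y)$. Fix $K$, and let $\nu_K$ be Lebesgue measure on the square. For $k=K,\dots,1$ in turn, let $\pi_k$ be the image of $\nu_k$ under $(u,v)\mapsto(u,G_k^{-1}(v))$. Then let $\nu_{k-1}$ be a copula given by Lemma A.4 for $\pi_k$.

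Since $G_k$ is continuous, $G_k^{-1}$ is strictly increasing. Hence $T\pi_k=T\nu_k$, and the chain rule gives $H(\pi_k)=H(\nu_k)+D(G_k)$. The copula $\nu^{(K)}=\nu_0$ thus satisfies

$$T^k\nu^{(K)}=\pi_k\quad(k\le K),\qquad H(\nu^{(K)})\le\sum_{k\le K}D(G_k).$$

Let $\nu$ be a weak limit of $\nu^{(K)}$ along a subsequence. We claim that, for every $k$, $T^k\nu^{(K)}\to T^k\nu$ along this subsequence and $T^k\nu$ has second marginal $G_k$. This holds for $k=0$, with $G_0$ uniform. If it holds for $k$, Lemma A.3 applies because $G_k$ is continuous, and gives the convergence for $k+1$. The second marginal of $T^{k+1}\nu^{(K)}$ is $G_{k+1}$ for all $K>k$, so the limit has this marginal too.

Thus $\nu$ produces the prescribed scores. By lower semicontinuity, its mutual information $H(\nu)$ is at most $\sum_kD(G_k)$. By (2), no law producing these scores has smaller mutual information. This proves (4), and the last assertion follows from (3). ∎

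In the next two lemmas, $X$ is as in Theorem 3.3. We put $r(x)=x^1\cdots x^p$ and $s(x)=x^1+\dots+x^p$. The letters $c$ and $C$ denote positive constants that do not depend on $x$ and may change from line to line. Let

$$\mathcal P_ih(x)=E[h(X)\mid X^i=x^i,\ X^j\le x^j\text{ for }j\ne i].$$

For bounded continuous $h$ on $(0,1]^p$, differentiating the quotient that defines $\mathcal Ph$ gives

$$\partial_i\mathcal Ph=\frac{\partial_iF_X}{F_X}\,(\mathcal P_ih-\mathcal Ph),\qquad c\le\frac{x^i\,\partial_iF_X}{F_X}\le C. \tag{A.3}$$

The bounds hold because $f_X$ is bounded above and away from zero.

**LEMMA A.5.** *Let $\lambda\in\mathbb C$, $\sigma=\operatorname{Re}\lambda>0$ and $\mu=(1+\lambda)^p$, with $|\mu|<2$. Then $(\mu\mathcal P)^nr^\lambda$ converges uniformly to a $C^1$ function $h_\lambda$ such that*

$$\mathcal Ph_\lambda=h_\lambda/\mu,\qquad|h_\lambda-r^\lambda|\le Csr^\sigma,\qquad|h_\lambda|+|x^i\partial_ih_\lambda|\le Cr^\sigma .$$

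PROOF: Let $\mathcal P_0$ be the operator $\mathcal P$ for uniform inputs, so that $\mu\mathcal P_0r^\lambda=r^\lambda$. Since $f_X$ is positive and Lipschitz, the density of $X$ given $X\le x$ equals $(1+O(s(x)))/r(x)$, uniformly. Hence $d=\mu\mathcal Pr^\lambda-r^\lambda$ satisfies $|d|\le Csr^\sigma$.

For $\Lambda>0$, put $\omega=sr^\sigma e^{\Lambda s}$. We have

$$\mathcal P_0\omega\le\omega\min\{1/2,\ p/(\Lambda s)\}.$$

The first bound follows from $\mathcal P_0s=s/2$. The second follows by integrating the exponential in a coordinate with $x^i\ge s/p$. Therefore

$$\mathcal P\omega\le(1+Cs)\,\mathcal P_0\omega\le(1/2+Cp/\Lambda)\,\omega ,$$

with $C$ independent of $\Lambda$. As $|\mu|<2$, the operator $\mu\mathcal P$ is a strict contraction for the norm $\sup|h|/\omega$ once $\Lambda$ is large.

It follows that $(\mu\mathcal P)^nr^\lambda=r^\lambda+\sum_{j<n}(\mu\mathcal P)^jd$ converges to a continuous fixed point $h_\lambda$ of $\mu\mathcal P$, with $|h_\lambda-r^\lambda|\le C\omega\le Csr^\sigma$. In particular $|h_\lambda|\le Cr^\sigma$. Differentiability and the derivative bound follow from (A.3). ∎

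**LEMMA A.6.** *If the inputs are affiliated, $\sigma>0$ and $(1+\sigma)^p<2$, then $x^i\partial_ih_\sigma\ge cr^\sigma$ for every $i$.*

PROOF: We use MILGROM and WEBER [1982, Theorem 5]. For affiliated $X$ and nondecreasing $h$, the expectation of $h(X)$ given that each $X^j$ lies in an interval, possibly a single point, is nondecreasing in all the endpoints. Thus $\mathcal P$ and $\mathcal P_i$ preserve monotonicity, and the limit $h_\sigma$ is nondecreasing.

By Lemma A.5, $h_\sigma\ge r^\sigma/2$ near the origin. For a small fixed $\theta>0$ we then have $h_\sigma(x)\ge h_\sigma(\theta x)\ge cr(x)^\sigma$ for all $x$.

Fix $x$, and let $\chi(t)$ be the value of $\mathcal P_ih_\sigma$ at the point obtained from $x$ by replacing $x^i$ with $t$. The function $\chi$ is nondecreasing, with $\chi(x^i)\ge cr^\sigma$ and $\chi(\kappa x^i)\le C\kappa^\sigma r^\sigma$ for $0<\kappa<1$. Also $\mathcal Ph_\sigma(x)=E[\chi(X^i)\mid X\le x]$. For a small fixed $\kappa$,

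$$\mathcal P_ih_\sigma(x)-\mathcal Ph_\sigma(x)\ge P(X^i\le\kappa x^i\mid X\le x)\,\big[\chi(x^i)-\chi(\kappa x^i)\big]\ge cr^\sigma .$$

The result follows from (A.3) and $h_\sigma=(1+\sigma)^p\mathcal Ph_\sigma$. ∎

**PROOF OF THEOREM 3.3:** *Choice of the frontier.* Let $\zeta=e^{i\pi/5}$ and

$$\mu=\frac1{1-\zeta}=\beta e^{2\pi i/5},\qquad\beta=\frac{1+\sqrt5}2<2 .$$

Put $\lambda=\beta^{1/p}e^{2\pi i/(5p)}-1$ and $\sigma=\operatorname{Re}\lambda$. The function $t\mapsto t\log\beta+\log\cos(2\pi t/5)$ is concave on $[0,1/2]$. It vanishes at $0$ and equals $\log(\beta^{3/2}/2)>0$ at $1/2$. It is therefore positive at $1/p$, which means that $\sigma>0$. This is where $p\ge2$ is used.

Since $1<(1+\sigma)^p\le|\mu|<2$, Lemma A.5 applies to both $\lambda$ and $\sigma$. Put $\rho=1-(1+\sigma)^{-p}\in(0,1)$ and

$$\psi_k=\varepsilon\big[N\rho^kh_\sigma+\operatorname{Re}(\zeta^kh_\lambda)\big],\qquad k\ge0 .$$

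Then $\psi_{k+1}=\psi_k-\mathcal P\psi_k$. If the inputs are affiliated, Lemmas A.5 and A.6 allow us to fix $N$ so large that all partial derivatives of $\psi_0$ are positive. Otherwise take $N=0$.

Let $\ell=\eta r^\sigma$. By Lemma A.5, we can choose $\varepsilon>0$ so small that $|\psi_k|\le\ell$ and $|\partial_i\psi_k|\le\partial_i\ell$ for all $k$ and $i$. Integrating along a segment gives

$$|\psi_k(x)-\psi_k(x')|\le\ell(x)-\ell(x')\qquad\text{for }x'\le x. \tag{A.4}$$

Set $\varphi=2+\psi_0$. Then $W=1-V$ and $Y=1+\psi_0(X)+W$.

*Exact computation of the scores.* Put $Q_0(x,w)=w+\psi_0(x)$ and

$$Q_{k+1}(x,w)=P\big(Q_k(X,W)\le Q_k(x,w)\mid X\le x\big).$$

Then $S_k=Q_k(X,W)$ for $k\ge1$, and each $Q_k(x,\cdot)$ is nondecreasing. We claim that

$$Q_k(x,w)=w+\psi_k(x)\qquad\text{whenever }\ell(x)<w<1-\ell(x).$$

Assume this for $k$, and take such a pair $(x,w)$. For $x'\le x$, put $w'=w+\psi_k(x)-\psi_k(x')$. By (A.4), $w'$ lies in the open interval $(\ell(x'),1-\ell(x'))$. On that interval $Q_k(x',\cdot)$ is strictly increasing, and $Q_k(x',w')=Q_k(x,w)$. By monotonicity, $Q_k(x',W)\le Q_k(x,w)$ holds exactly when $W\le w'$, an event of probability $w'$. Averaging over $x'$ gives

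$$Q_{k+1}(x,w)=w+\psi_k(x)-\mathcal P\psi_k(x)=w+\psi_{k+1}(x),$$

which proves the claim.

*Conclusion.* Since $\ell\le\eta$ and $\rho^k\to0$, part (b) holds with $\gamma=\varepsilon h_\lambda$. This function is not identically zero, because $h_\lambda/r^\lambda\to1$ at the origin.

For (a), note that $Y$ lies in an interval of length $1+2\eta$ and has conditional differential entropy zero given $X$. Hence $I(X;Y)\le\log(1+2\eta)\le2\eta$. Because $\eta<1/4$, the claim applies at $w=1/2-\psi_k(x)$, so $P(S_k\le1/2\mid X=x)=1/2-\psi_k(x)$. Therefore

$$P(S_k\le1/2\mid X\le x)=\tfrac12-\varepsilon\operatorname{Re}\big(\zeta^kh_\lambda(x)/\mu\big)+O(\rho^k). \tag{A.5}$$

As $x$ tends to the origin along the diagonal, $h_\lambda/r^\lambda\to1$ while the argument of $r^\lambda$ is unbounded. So for each of the ten values of $\zeta^k$, the real part in (A.5) is nonzero at some $x$. This gives $\liminf_k\delta_k>0$.

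For (c), $\varphi$ is increasing by the choice of $N$. Then $P(Y\le y\mid X=x)$ is nonincreasing in $x$. Its image under $\mathcal P$ is $\alpha(x,y)$, which is nonincreasing by the theorem of Milgrom and Weber quoted above. ∎

**PROOF OF THEOREM 4.1:** *Part (a).* The vector $\mathbf Z^k=(Z_1^k,\dots,Z_m^k)$ almost surely has distinct entries. It is equivalent to the pair formed by its rank permutation $\tau^k$ and its order statistics $O^k$. Let $\mathcal K(\cdot)$ denote the Kullback-Leibler divergence of the law of each of these objects from the law it would have if the entries were independent and uniform. Under that reference law, $\tau^k$ is a uniform permutation independent of $O^k$. The chain rule therefore gives

$$\mathcal K(\tau^k)+\mathcal K(O^k)\le\mathcal K(\mathbf Z^k).$$

The map $\tau^{k-1}\mapsto(R_1^k,\dots,R_m^k)$ is a bijection onto $\prod_{i\le m}\{1,\dots,i\}$. A uniform permutation thus produces independent uniform $Z_i^k$, and data processing gives $\mathcal K(\mathbf Z^k)\le\mathcal K(\tau^{k-1})$. Summing over $k$,

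$$\sum_{k=1}^K\mathcal K(O^k)\le\mathcal K(\tau^0).$$

Clearly $\mathcal K(\tau^0)\le\log m!$. Also $\tau^0$ is a function of the sample, and it is uniform when inputs and outputs are independent. Data processing therefore gives $\mathcal K(\tau^0)\le nI$.

For $m$ independent uniform variables, the Kolmogorov distance $d$ satisfies $P(md^2>t)\le2e^{-2t}$ (MASSART [1990]), whence $Ee^{md^2}\le3$. Since $d_{m,k}$ is a function of $O^k$, the variational inequality for relative entropy gives $mE\,d_{m,k}^2\le\mathcal K(O^k)+\log3$. Averaging over $k$ proves (a).

*Part (b).* Take both marginals uniform, and let $\nu$ be the law of $(X,Y)$. The assertion is then trivial for $k=0$. Assume it for $k$. The empirical law $\nu_n$ of the pairs $(U_{(i)},Z_i^k)$ then converges weakly to $T^k\nu$, almost surely, and $T^k\nu$ has a density. By construction,

$$\big|Z_i^{k+1}-\alpha_{\nu_n}(U_{(i)},Z_i^k)\big|\le1/i,\qquad S_{k+1,i}=\alpha_{T^k\nu}(U_{(i)},S_{k,i}).$$

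By Lemma A.3, on $\{u\ge\varepsilon\}$ the functions $\alpha_{\nu_n}$ converge uniformly to the uniformly continuous function $\alpha_{T^k\nu}$. Together with the induction hypothesis, this shows that the firms with $U_{(i)}\ge\varepsilon$ contribute $o(1)$ to the average error. The other firms form a limiting fraction $\varepsilon$ of the sample, and each error is at most $1$. Letting $\varepsilon\to0$ gives the assertion for $k+1$. ∎
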